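# Minimax Rates for Off-Policy Evaluation in MDPs with Rewards Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

When logged rewards are missing not at random, the value of a target policy can be recovered through bridge functions that use the next state as a shadow variable. For $n$ trajectories of length $T$ and kernel classes with eigenvalue decay $j^{-2\alpha}$, Wei, Qu and Miao (2026) bound the error by $\tau T^2n^{-\alpha/(2\alpha+1)}$ up to logarithms, where $\tau$ measures the ill-posedness of the bridge equation. We give an estimator whose error is of order
$$T\min\Big\{\sqrt{(\tau^2+\log n)/n},\ n^{-2\alpha/(4\alpha+1)}\Big\},$$
plus a remainder that is negligible when $T$ is below a power of $n$. The bound allows $\tau=\infty$. It needs no completeness, no eigenvalue decay for the bridge class, and no smoothness of the behavior policy or the missingness mechanism. For Sobolev-type test functions we sharpen it and prove matching lower bounds. The minimax error is $T/\sqrt n$ whenever $\tau\lesssim n^{1/2-1/(4\alpha)}$, and this threshold is exact for fixed $T$. With $\tau$ unrestricted, the minimax error is $Tn^{-2\alpha/(4\alpha+1)}$ up to a power of $\log T$.

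## 1. Introduction

Off-policy evaluation (OPE) asks what a decision rule would earn, using trajectories recorded under another rule. In clinical and commercial logs, whether an outcome is recorded often depends on the outcome itself. The rewards are then missing not at random (MNAR), and methods that use only the recorded rewards remain biased however much data is collected.

Shadow variables are a standard remedy in single-stage problems (Miao and Tchetgen Tchetgen, 2016; Li et al., 2023). Wei et al. (2026) observed that in a Markov decision process (MDP) the next state can serve as one. They estimate a bridge function by kernel min-max regression, impute the missing rewards, and apply fitted Q-evaluation (FQE). Their main theorem states that, with probability $1-\zeta$,
$$|\widehat V(\pi)-V(\pi)|\lesssim K\,\tau_{\max}\,T^2\sqrt{\log(c_1T/\zeta)}\;n^{-\frac{\alpha_{\min}}{2\alpha_{\min}+1}}\log n. \tag{1}$$
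Here $K$ measures the mismatch between the policies, $\tau_{\max}$ is an ill-posedness coefficient, and $\alpha_{\min}$ is the smallest eigenvalue decay exponent of three kernel classes. To our knowledge, (1) is the best available guarantee for this problem. With complete rewards and suitable smoothness, the rate $T/\sqrt n$ is attainable (Yin and Wang, 2020; Wang et al., 2024). This leaves open how much of the gap is caused by the missingness.

In this paper, we improve the dependence of (1) on $n$, $T$ and $\tau_{\max}$. We learn each bridge by stochastic gradient descent-ascent, using every observation once, and control its error separately along each linear functional that can affect the value. We then average the imputed rewards with balancing weights computed forward in time.

Our lower bounds show that ill-posedness does not affect the rate until it reaches a polynomial threshold in $n$. Past that threshold it slows estimation, but never beyond $n^{-2\alpha/(4\alpha+1)}$. For $\alpha=1$, the rate $\tau_{\max}T^2n^{-1/3}$ becomes $Tn^{-1/2}$ when $\tau_{\max}\lesssim n^{1/4}$ and the test functions are of Sobolev type. It becomes $Tn^{-2/5}$ with no condition on $\tau_{\max}$. Appendix A discusses related work and the origins of our techniques.

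## 2. Preliminaries

We use the model of Wei et al. (2026). An episode has states $S_1,\dots,S_{T+1}$, actions $A_t$ in a finite set, rewards $R_t\in[-1,1]$, and indicators $O_t\in\{0,1\}$. The data are $n$ independent trajectories $\{S_t,A_t,O_t,O_tR_t,S_{t+1}\}_{t=1}^T$. Write
$$X_t=(S_t,A_t,S_{t+1}),\qquad Z_t=(R_t,S_t,A_t),\qquad \widetilde S_t=(S_t,O_{t-1}),\qquad O_0=0.$$

**Assumption 2.1 (Data-generating process).** Given the past and $S_t$, the action is drawn from an unknown policy $\pi_t^b(\cdot\mid S_t)$. Given the past and $(S_t,A_t)$, the law of $(R_t,O_t,S_{t+1})$ depends only on $(S_t,A_t)$. Moreover, $O_t\perp S_{t+1}\mid Z_t$.

The target policy $\pi_t(a\mid\widetilde S_t)$ is known and may react to missingness. Its value functions satisfy $V^\pi_{T+1}=0$ and
$$Q_t^\pi(s,a)=\mathbb E[R_t+V^\pi_{t+1}(\widetilde S_{t+1})\mid S_t=s,A_t=a],\qquad V_t^\pi(s,o)=\sum_a\pi_t(a\mid s,o)Q_t^\pi(s,a).$$
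The estimand is $V(\pi)=\mathbb E V_1^\pi(\widetilde S_1)$.

**Assumption 2.2 (Concentrability).** There are known $\kappa_t\ge1$ with $\pi_t(a\mid s,o)\le\kappa_t\pi_t^b(a\mid s)$. We set $K^2=\prod_{t\le T}\kappa_t$.

Wei et al. also impose a polynomial decay on $\kappa_t-1$ to keep $K$ bounded. We allow any $\kappa_t$. Throughout, $\|\cdot\|_2$ is the $L_2$ norm under the behavior policy, and identities between functions hold almost surely.

## 3. Identification

Define $(\mathcal T_tf)(Z_t)=\mathbb E[f(X_t)\mid Z_t]$. A *bridge* is a function $b_t^*$ with $(\mathcal T_tb_t^*)(Z_t)=R_t$. Let $\rho_t=\pi_t(A_t\mid\widetilde S_t)/\pi^b_t(A_t\mid S_t)$ and $\rho_{1:t}=\prod_{s\le t}\rho_s$. Assumption 2.1 and $\mathbb E\rho_{1:t}^2\le K^2$ give
$$\mathbb E[\rho_{1:t}(1-O_t)f(X_t)]=\mathbb E[\rho_{1:t}(1-O_t)\mathcal T_tf(Z_t)]\le K\|\mathcal T_tf\|_2. \tag{2}$$
Hence any bridge, unique or not, identifies the value:
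$$V(\pi)=\sum_t\mathbb E\big[\rho_{1:t}\{O_tR_t+(1-O_t)b_t^*(X_t)\}\big].$$
The single-stage form of these facts is in Li et al. (2023).

By (2), a bridge error matters only through one linear functional, which is dominated by the projected norm $\|\mathcal T_t\cdot\|_2$. Bounding that norm would remove $\tau_{\max}$ from (1) but keep the regression rate. We bound the functional directly.

## 4. Estimation

Let $\mathcal B^{(t)}$, $\mathcal G^{(t)}$ and $\mathcal Q^{(t)}$ be separable reproducing kernel Hilbert spaces of functions of $X_t$, $Z_t$ and $(S_t,A_t)$, respectively. Their kernels are measurable and bounded by one, with feature maps $\phi_t$, $\psi_t$ and $\chi_t$. We use three folds $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of $N$ trajectories each, and write $\mathbb E_N$ for an average over a fold.

**Step 1 (Bridges).** Fix $t$ and omit it. On $\mathcal D_0$, compute
$$\widehat\Gamma=\mathbb E_N[O\,\psi(Z)\otimes\psi(Z)],\qquad \widehat\Sigma=\mathbb E_N[\phi(X)\otimes\phi(X)].$$
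The routine $\mathrm{Pass}(m,\delta,D,b_0)$ reads $m$ unused observations of $\mathcal D_1$. With $\eta=1/(m\delta)$, $H=\widehat\Gamma+\delta^2I$ and $g_0=0$, it iterates
$$\begin{aligned}b_i&=b_{i-1}-\eta\,O_i\,g_{i-1}(Z_i)\,D^{-1}\phi(X_i),\\ g_i&=g_{i-1}+\eta\,O_i\{b_{i-1}(X_i)-R_i\}\,H^{-1}\psi(Z_i),\end{aligned}\tag{3}$$
and returns $\bar b=m^{-1}\sum_{i=0}^{m-1}b_i$. We use it in two ways.

- *Single pass.* Set $\hat b=\mathrm{Pass}(N,\delta,I,0)$.
- *Restarts.* Let $m_k=2^k$, and let $k_*$ be the largest $k$ with $2^{k+1}-1\le N$. Starting from $\bar b^{(-1)}=0$, compute for $k=0,\dots,k_*$
$$D_k=I+\widehat\Sigma/\vartheta_k,\qquad \bar b^{(k)}=\mathrm{Pass}\big(m_k,\delta_k,D_k,(I-D_k^{-1})\bar b^{(k-1)}\big).$$
Set $\hat b=\bar b^{(k_*)}$.

Section 5.2 specifies $\delta$, $\delta_k$ and $\vartheta_k$.

**Step 2 (Weights).** On $\mathcal D_2$, set $w_{0,i}=1$ and $\bar\kappa_t=(1+1/T)\kappa_t$. For $t=1,\dots,T$, let $w_t$ be the minimizer of least Euclidean norm in
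$$I_t=\min_{0\le w_i\le\bar\kappa_tw_{t-1,i}}\Big\|\mathbb E_N\Big[w\,\chi_t(S_t,A_t)-w_{t-1}\sum_a\pi_t(a\mid\widetilde S_t)\chi_t(S_t,a)\Big]\Big\|_{\mathcal Q^{(t)}}.\tag{4}$$

**Step 3 (Policy value).** On $\mathcal D_2$, compute
$$\widetilde V=\sum_{t=1}^T\mathbb E_N\big[w_t\{O_tR_t+(1-O_t)\hat b_t(X_t)\}\big].\tag{5}$$

For $\zeta\in(0,1/2]$, put $n_g=\lceil8\log(1/\zeta)\rceil$ and $N=\lfloor n/(3n_g)\rfloor$, and suppose $N\ge1$. Our estimator $\widehat V(\pi)$ is a median of $n_g$ copies of (5), computed on disjoint data and clipped to $[-T,T]$. The iterates in (3) lie in the span of the sampled features, and (4) is a convex quadratic program. The method therefore requires only kernel matrix operations and convex optimization.

## 5. Theoretical results

### 5.1 Preliminaries

**Assumption 5.1 (Realizability and boundedness of $\mathcal T_t$).** For every $t$, some bridge satisfies $\|b_t^*\|_{\mathcal B^{(t)}}\le B$, and $\|Q_t^\pi\|_{\mathcal Q^{(t)}}\le BT$. The operator $\mathcal T_t$ maps $\mathcal B^{(t)}$ into $\mathcal G^{(t)}$ with norm at most $L$.

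**Assumption 5.2 (Positivity).** There is $e_0>0$ such that $\mathbb E[O_t(\mathcal T_tf)^2]\ge e_0\|\mathcal T_tf\|_2^2$ for all $t$ and $f\in\mathcal B^{(t)}$.

Assumption 5.1 is the one behind (1). Assumption 5.2 holds if $P(O_t=1\mid Z_t)\ge e_0$. Wei et al. state positivity qualitatively, but their proof identifies the $L_2$ norms of the observed and full populations and takes the observed sample size to be of order $n$. Assumption 5.2 makes that step explicit. Some quantitative condition is necessary, since otherwise the sample may contain no rewards.

Let $\Gamma_t=\mathbb E[O_t\psi_t\otimes\psi_t]$ and $\Lambda_t=\mathbb E[\chi_t\otimes\chi_t]$.

**Assumption 5.3 (Capacity).** There are $\alpha_Q,\alpha_G,\beta\ge1/2$ and $C_0\ge1$ such that, for all $t$ and $\mu>0$,
$$\operatorname{tr}\Lambda_t(\Lambda_t+\mu)^{-1}\le C_0\mu^{-\frac1{2\alpha_Q}},\qquad \operatorname{tr}\Gamma_t(\Gamma_t+\mu)^{-1}\le C_0\mu^{-\frac1{2\alpha_G}},$$
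$$\|(\Gamma_t+\mu)^{-1/2}\psi_t(Z_t)\|^2\le C_0\mu^{-\frac1{2\beta}}\quad\text{a.s.}$$

Each inequality is automatic when its exponent $\alpha_Q$, $\alpha_G$ or $\beta$ equals $1/2$. The eigenvalue decay assumed for (1) therefore gives Assumption 5.3 with the same $\alpha_Q,\alpha_G$ and with $\beta=1/2$. A larger $\beta$ expresses an embedding property (Fischer and Steinwart, 2020). We call the case $\beta=\alpha_G>1/2$ *Sobolev type*. It covers periodic Sobolev kernels when the observed design density is bounded above and below.

The ill-posedness coefficient in (1) is
$$\tau_{\max}=\max_t\sup_{f\in\mathcal B^{(t)}}\|f\|_2/\|\mathcal T_tf\|_2,$$
with $0/0=0$. It is infinite whenever $\mathcal T_t$ is compact on an infinite-dimensional $L_2$-subspace of $\mathcal B^{(t)}$.

One refinement uses the following optional condition.

**(P)** $\beta>1/2$, $\dim\mathcal B^{(t)}\le C_0$, and $f(X_t)^2\le C_0\|f\|_2^2$ a.s. for all $t$ and $f\in\mathcal B^{(t)}$.

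Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $B,L,e_0,C_0,\alpha_Q,\alpha_G,\beta$.

### 5.2 Bridge function estimation error bound

Let $\tau\in[1,\infty]$ be an upper bound on $\tau_{\max}$, and put $\bar\tau^2=\tau^2+\log(eN)$. Define
$$r_1(m)=m^{-\frac{2\alpha_G}{4\alpha_G+1}},\qquad r_2(m)=m^{-1/2}+\Big(\frac{\bar\tau^2}m\Big)^{\beta},\qquad r_3(m)=m^{-1/2}+\Big(\frac{\bar\tau}m\Big)^{\frac{2\alpha_G}{2\alpha_G+1}}.$$
*Tuning 1* is the single pass with $\delta=c_*r_1(N)$. For $j=2,3$, *tuning $j$* uses restarts with $\delta_k=c_*r_j(m_k)$ and $\vartheta_k=c_\dagger\bar\tau^2\delta_k^2$, and we write $\delta=\delta_{k_*}$. Tunings 2 and 3 require $\tau<\infty$, and tuning 3 also requires (P). Since $N/4\le m_{k_*}\le N$, we have $\delta\asymp r_j(N)$ in every case.

**Theorem 5.4 (Bridge error along linear functionals).** Under Assumptions 2.1 and 5.1–5.3, there are constants $c_\dagger,c_*,C$ with the following property. For each tuning and each $t$, there is a $\mathcal D_0$-measurable event of probability at least $1-0.002/N$ on which
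$$\mathbb E\big[\mathsf m(\hat b_t-b_t^*)^2\mid\mathcal D_0\big]\le C\delta^2$$
for every fixed linear functional $\mathsf m$ that satisfies $\mathsf m(f)^2\le\|\mathcal T_tf\|_2^2+\delta^2\|f\|^2_{\mathcal B^{(t)}}$ for all $f$.

See Appendix B for the proof. The supremum over functionals is outside the expectation, which is why $\delta$ can be smaller than the regression rate.

### 5.3 Policy value estimation error bound

**Theorem 5.5 (Policy value estimation error bound).** Under Assumptions 2.1, 2.2 and 5.1–5.3, use the available tuning with the smallest $r_j(N)$, where $N\asymp n/\log(1/\zeta)$. Then, with probability at least $1-\zeta$,
$$|\widehat V(\pi)-V(\pi)|\le C\,K\,T\,(\Delta_B+\Delta_Q),$$
where
$$\Delta_B=\min\Big\{N^{-\frac{2\alpha_G}{4\alpha_G+1}},\ N^{-1/2}+\Big(\frac{\tau^2+\log(eN)}N\Big)^\beta\Big\},\qquad \Delta_Q=\min\Big\{\frac T{\sqrt N},\ K\Big(\frac{T^2}N\Big)^{\frac{2\alpha_Q}{2\alpha_Q+1}}\Big\}.$$
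Under (P), $\Delta_B$ may be replaced by $\min\{\Delta_B,r_3(N)\}$.

See Appendix C for the proof. Tuning 1 does not use $\tau$ and gives at most
$$CK\big\{TN^{-2\alpha_G/(4\alpha_G+1)}+T^2N^{-1/2}\big\}.$$
This improves (1) by a positive power of $n$, for all $K$, $T$ and $\tau_{\max}$. For fixed $K$ and $\zeta$, the remainder satisfies $\Delta_Q=O(n^{-1/2})$ when
$$T\le n^{(2\alpha_Q-1)/(8\alpha_Q)}.\tag{6}$$
In this range the bound is linear in $T$. The automatic value $\beta=1/2$ gives the rate displayed in the abstract.

A bound on $\tau_{\max}$ need not be known. Following Lepski (1991), form the intervals given by Theorem 5.5 for $\tau=\infty,2^{\lceil\log_2n\rceil},\dots,2,1$, each at level $\zeta'=\zeta/(\lceil\log_2n\rceil+2)$. Intersect them in this order and return a point of the last nonempty intersection. With probability $1-\zeta$, every interval with $\tau\ge\tau_{\max}$ contains $V(\pi)$, and hence also the returned point. The theorem thus holds for this estimator with $(\tau,\zeta)$ replaced by $(\tau_{\max},\zeta')$ in the error bound.

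### 5.4 Minimax lower bounds

The *minimax error* of a class is the infimum of those $\epsilon$ for which some estimator has error at most $\epsilon$, with probability at least $3/4$, in every model of the class.

**Theorem 5.6 (Lower bounds).** Fix $\alpha>1/2$ and $\alpha_Q\ge1/2$. There are a state space, three kernels, and positive constants $B,L,e_0,C_0,\tau_0,c$, all independent of $n$, $T$ and $\tau$, with the following property. Let $\mathfrak R(n,T,\tau)$ be the minimax error over single-action models that satisfy the assumptions of Theorem 5.5 and (P), with $\alpha_G=\beta=\alpha$ and $\tau_{\max}\le\tau$. For all $n,T\ge1$ and $\tau\ge\tau_0$:

1. $\mathfrak R(n,T,\tau)\ge c\,Tn^{-1/2}$;
2. $\mathfrak R(n,T,\tau)\ge c\min\{(\tau/n)^{2\alpha/(2\alpha+1)},\,n^{-2\alpha/(4\alpha+1)}\}$;
3. $\mathfrak R(n,T,\infty)\ge c\,Tn^{-2\alpha/(4\alpha+1)}/\log^{3/2}(eT)$.

See Appendix D for the proof. The hard instances also satisfy the completeness, relevance and positivity conditions of Wei et al., so the lower bounds apply to their model. Comparing the two theorems gives the following rates.

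**Corollary 5.7 (Minimax rates).** Consider the worst case over Sobolev-type models with $\alpha_G=\alpha$, fixed $K$, and the constants of Theorem 5.6. Assume (6) and $\tau\ge\tau_0$.

1. If $\tau\lesssim n^{1/2-1/(4\alpha)}$, the minimax error has order $T/\sqrt n$. If $T$ is fixed and $\tau/n^{1/2-1/(4\alpha)}\to\infty$, no estimator is uniformly root-$n$ consistent.
2. If $\tau=\infty$, the minimax error has order $Tn^{-2\alpha/(4\alpha+1)}$, up to the factor $\log^{3/2}(eT)$.
3. Under (P) and for fixed $T$, the minimax error for every $\tau$ has order
$$n^{-1/2}+\min\big\{(\tau/n)^{2\alpha/(2\alpha+1)},\ n^{-2\alpha/(4\alpha+1)}\big\}.$$

## 6. Conclusion and Discussion

The regression rate, the quadratic horizon factor and the multiplier $\tau_{\max}$ in (1) are all avoidable. The unavoidable cost comes from bridge directions whose dependence on the reward is weak and spread over many test functions.

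Our guarantees concern the estimator of Section 4, which takes the $\kappa_t$ and the class constants as inputs. We make no claim that the FQE procedure of Wei et al. attains them.

Three gaps remain. For infinite-dimensional bridge classes, the upper and lower bounds differ when $n^{1/2-1/(4\alpha)}\ll\tau\ll n^{2\alpha/(4\alpha+1)}$. When only $\beta=1/2$ is available and $\tau$ is bounded, we lose a factor $\sqrt{\log n}$. We also do not know whether $\Delta_Q$ is sharp for horizons beyond (6).

## A. Related Work

**OPE.** The model, the next-state bridge and the imputed reward are due to Wei et al. (2026). With complete rewards, Wang et al. (2024) obtain a leading term $T/\sqrt n$ under Bellman completeness and smooth density ratios. We assume neither, but we use cumulative concentrability, as Wei et al. do. Step 2 adapts the balancing weights of Kallus (2018, 2020) and Viviano and Bradic (2021). Its duality analysis follows an idea of Hirshberg and Wager (2021). Telescoping conditional variances is standard; see Yin and Wang (2020).

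**Missing data.** Li et al. (2023) prove root-$n$ normality for a single-stage mean, assuming that a second representer exists and is smooth. We have no such condition. Chen et al. (2026) study partial identification with weak shadow variables, and Bücker (2026) studies vanishing relevance in a parametric response model.

**Conditional moment models.** Dikkala et al. (2020) give the projected regression rate behind (1). Bennett et al. (2023) treat functionals by estimating both a primal and a dual solution under source conditions. Stochastic saddle-point iterations for conditional expectations appear in Dai et al. (2017), and iterate averaging in Polyak and Juditsky (1992). Using each observation once plays the role that jackknifing has with many weak instruments (van der Laan et al., 2025).

**Lower bounds.** Our construction rests on the square-root threshold for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). It uses random signs as in Ingster (1987) and moment matching as in Lepski et al. (1999).

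## B. Proof of Theorem 5.4

Fix $t$ and omit it. Put $\sigma=B+1$, $\ell=\log(eN)$, $\Sigma=\mathbb E[\phi\otimes\phi]$, and
$$\|f\|_\delta^2=\|f\|_{\mathcal B}^2+\delta^{-2}\|\mathcal Tf\|_2^2,\qquad \|f\|_D^2=\langle f,Df\rangle.$$
For a random element $F$ of a Hilbert space, define
$$[F]^2=\sup_{\|a\|\le1}\mathbb E\langle a,F\rangle^2.$$
A subscript indicates the Hilbert norm in use. This quantity obeys the triangle inequality. It also satisfies $[MF]\le\|M\|[F]$ for any deterministic bounded linear map $M$ on a closed subspace containing $F$, and
$$[(F,F')]^2\le[F]^2+[F']^2,\qquad [F]^2\le\mathbb E\|F\|^2\le\dim\cdot[F]^2.$$
The theorem asserts that $[\hat b-b^*]_\delta\le C$, conditionally on $\mathcal D_0$.

### B.1 One pass

**Lemma B.1.** Let $D\succeq I$ and $H$ be deterministic, with $\frac12(\Gamma+\delta^2)\preceq H\preceq2(\Gamma+\delta^2)$. Let $b_0$ be square integrable and independent of the observations in (3). Set
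$$x=D^{-1/2}\phi(X),\qquad y=OH^{-1/2}\psi(Z),\qquad h=\frac1{m\delta^2}.$$
Suppose $h\le1/200$ and one of the following holds:

- (i) $h\,\|\mathbb E[x\otimes x]\|\operatorname{ess\,sup}\|y\|^2\le1/200$, in which case put $u_0=[b_0-b^*]_D^2$;
- (ii) $h^2\,\mathbb E\|y\|^2\operatorname{ess\,sup}\|x\|^2\le1/200$, in which case put $u_0=\mathbb E\|b_0-b^*\|_D^2$.

Then $[\bar b-b^*]_\delta\le C_1(\sqrt{u_0}+\sigma)$, where $C_1\ge1$ depends only on $L$ and $e_0$.

*Proof.* Put $p_i=D^{1/2}(b_i-b^*)$, $q_i=H^{1/2}g_i$, $z_i=(p_i,q_i)$ and $\xi_i=b^*(X_i)-R_i$. Then (3) reads
$$p_i=p_{i-1}-\eta\langle y_i,q_{i-1}\rangle x_i,\qquad q_i=q_{i-1}+\eta(\langle x_i,p_{i-1}\rangle+\xi_i)y_i.$$
We have $\|x\|\le1$, $|\xi|\le\sigma$ and $\mathbb E[y\otimes y]\preceq2I$. Assumption 2.1 gives $\mathbb E[\xi y]=0$.

Define $Gp=\mathbb E[\langle x,p\rangle y]$ and $J(p,q)=(-G^*q,Gp)$. Then
$$z_i=(I+\eta J)^iz_0+\eta\sum_{j\le i}(I+\eta J)^{i-j}\varepsilon_j,\tag{7}$$
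where $\varepsilon_j=(\varepsilon_j^p,\varepsilon_j^q)$ is $(z_j-z_{j-1})/\eta$ minus its conditional mean. These are martingale differences, so the terms of (7) are orthogonal. Since $J$ is skew-adjoint, $\|G\|^2\le2$ and $m\eta^2=h$,
$$\|(I+\eta J)^i\|^2\le(1+2\eta^2)^m\le e^{2h}\le2\qquad(i\le m).$$

Introduce the finite quantities
$$u=\max_{i\le m}[z_i]^2,\qquad v=\max_{i\le m}\mathbb E\|z_i\|^2,\qquad s=\max_{j\le m}\big[\langle y_j,q_{j-1}\rangle x_j\big]^2.$$
Observation $j$ is independent of $z_{j-1}$. Conditionally on that observation, the second moment of $\langle x_j,p_{j-1}\rangle+\xi_j$ is thus at most $2(u+\sigma^2)$. Centering does not increase second moments, so
$$[\varepsilon_j^p]^2\le s,\qquad[\varepsilon_j^q]^2\le4(u+\sigma^2),\qquad \mathbb E\|\varepsilon_j^q\|^2\le2(u+\sigma^2)\mathbb E\|y\|^2.$$
By (7),
$$u\le2u_0+2hs+8h(u+\sigma^2).\tag{8}$$

In case (i), the same conditioning gives
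$$\mathbb E[\langle a,x_j\rangle^2\langle y_j,q_{j-1}\rangle^2]\le u\,\mathbb E[\langle a,x\rangle^2\|y\|^2],$$
and hence $hs\le u/200$.

In case (ii), let $M_x=\operatorname{ess\,sup}\|x\|^2\le1$. Both $s$ and $\mathbb E\|\varepsilon_j^p\|^2$ are at most $2M_xv$. By (7),
$$v\le2u_0+4hv+4h(u+\sigma^2)\mathbb E\|y\|^2,$$
so $v\le4u_0+8h(u+\sigma^2)\mathbb E\|y\|^2$. Therefore $hs\le0.04u_0+0.08(u+\sigma^2)$.

In either case, (8) gives $u\le2.08u_0+0.2(u+\sigma^2)$, and so
$$u+\sigma^2\le3(u_0+\sigma^2).\tag{9}$$

Let $\bar p=m^{-1}\sum_{i<m}p_i$. Summing the recursion for $q_i$ gives $q_m=G\bar p/\delta+\eta\sum_j\varepsilon_j^q$. Consequently,
$$[\bar p]\le\sqrt u,\qquad [G\bar p/\delta]\le\sqrt u+2\sqrt{h(u+\sigma^2)}\le2\sqrt{u+\sigma^2}.\tag{10}$$

Finally, for $p=D^{1/2}f$, Assumption 2.1 gives $Gp=H^{-1/2}\Gamma\mathcal Tf$. Using $\Gamma^2(\Gamma+\delta^2)^{-1}\succeq\Gamma-\delta^2$ and Assumptions 5.1 and 5.2,
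$$2\|Gp\|^2\ge e_0\|\mathcal Tf\|_2^2-L^2\delta^2\|f\|_{\mathcal B}^2.$$
Thus $\|f\|_\delta^2\le(1+L^2/e_0)\|p\|^2+(2/e_0)\|Gp/\delta\|^2$. Apply the bounded linear map $(p,Gp/\delta)\mapsto f$ to $(\bar p,G\bar p/\delta)$, and use (9) and (10). ∎

### B.2 The pilot event

For $c_*\ge10$ large enough, every tuning satisfies
$$\|(\Gamma+\delta^2)^{-1/2}\psi(Z)\|^2\le\min\{\delta^{-2},C_0\delta^{-1/\beta}\}\le\frac N{100\ell}.\tag{11}$$
Indeed, for tunings 1, 2 and 3 the middle expression is at most, respectively,
$$c_*^{-2}N^{1-1/(4\alpha_G+1)},\qquad C_0c_*^{-1/\beta}N/\ell,\qquad C_0c_*^{-1/\beta}N^{1/(2\beta)},$$
and $\beta>1/2$ in the last case. For tunings 2 and 3 we also have $\bar\tau^2\delta^2\ge100\ell/N$.

Lemma E.1 now gives an event of probability at least $1-0.002/N$ on which
$$\begin{aligned}\tfrac12(\Gamma+\mu)&\preceq\widehat\Gamma+\mu\preceq2(\Gamma+\mu)&&(\mu\ge\delta^2),\\ \tfrac12(\Sigma+\mu)&\preceq\widehat\Sigma+\mu\preceq2(\Sigma+\mu)&&(\mu\ge\bar\tau^2\delta^2;\ \text{tunings 2 and 3}).\end{aligned}\tag{12}$$
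Condition on $\mathcal D_0$ in this event. A pass with parameter $\delta'\ge\delta$ then has
$$\mathbb E\|y\|^2\le2C_0\delta'^{-1/\alpha_G},\qquad \|y\|^2\le2C_0\delta'^{-1/\beta}.$$
Every pass has $h\le c_*^{-2}$, which is at most $1/200$ for large $c_*$.

### B.3 The three tunings

For tuning 1, $\|x\|\le1$ and
$$h^2\mathbb E\|y\|^2\le2C_0N^{-2}\delta^{-4-1/\alpha_G}=2C_0c_*^{-4-1/\alpha_G}.$$
Lemma B.1(ii) applies for large $c_*$, with $u_0\le B^2$. This proves the theorem for tuning 1.

For restarts, put $C_2=C_1\sqrt{C_0}$ and first choose $c_\dagger\ge1$ so that $C_22^{\beta+1}\sqrt{2/c_\dagger}\le1/2$. By (12), $\Sigma\preceq2\vartheta_kD_k$. Hence $\|\mathbb E[x\otimes x]\|\le2\vartheta_k$ in pass $k$, and under (P) also $\|x\|^2\le2C_0\vartheta_k$. The quantities in Lemma B.1(i) for tuning 2 and in Lemma B.1(ii) for tuning 3 are therefore at most, respectively,
$$\frac{4C_0c_\dagger\bar\tau^2}{m_k\delta_k^{1/\beta}}\le4C_0c_\dagger c_*^{-1/\beta},\qquad \frac{4C_0^2c_\dagger\bar\tau^2}{m_k^2\delta_k^{2+1/\alpha_G}}\le4C_0^2c_\dagger c_*^{-2-1/\alpha_G}.$$
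Choose $c_*$ so that both are at most $1/200$.

Let $f_k=\bar b^{(k)}-b^*$. The initial error of pass $k$ is $(I-D_k^{-1})f_{k-1}-D_k^{-1}b^*$, and $\|D_k^{-1}b^*\|_{D_k}\le B$. Lemma B.1, with $\dim\mathcal B\le C_0$ for tuning 3, yields
$$[f_k]_{\delta_k}\le C_2\big([(I-D_k^{-1})f_{k-1}]_{D_k}+2\sigma\big).$$
By (12) and $\|f\|_2\le\tau\|\mathcal Tf\|_2$,
$$\|(I-D_k^{-1})f\|_{D_k}^2\le\frac{\langle f,\widehat\Sigma f\rangle}{\vartheta_k}\le\frac{2(\|f\|_2^2+\bar\tau^2\delta_k^2\|f\|_{\mathcal B}^2)}{\vartheta_k}\le\frac2{c_\dagger}\|f\|_{\delta_k}^2.$$
Set $\delta_{-1}=\delta_0\ge1$. Since $\delta_{k-1}\le2^{\beta+1}\delta_k$, we have $\|f\|_{\delta_k}\le2^{\beta+1}\|f\|_{\delta_{k-1}}$. It follows that
$$[f_k]_{\delta_k}\le\tfrac12[f_{k-1}]_{\delta_{k-1}}+2C_2\sigma.$$
As $[f_{-1}]_{\delta_{-1}}\le\sqrt2B$, induction gives $[f_{k_*}]_\delta\le4C_2\sigma$. ∎

## C. Proof of Theorem 5.5

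We take $\mathcal Q^{(t)}$ to contain the constant $1$ with norm at most $\sqrt2$. If it does not, run Step 2 with its kernel $k$ replaced by $(k+1)/2$. This changes $B$ to at most $\sqrt2B$ and $C_0$ to at most $C_0+1$.

### C.1 Error decomposition

All averages below are over $\mathcal D_2$. Abbreviate $Q_t=Q_t^\pi(S_t,A_t)$ and $V_t=V_t^\pi(\widetilde S_t)$. Telescoping gives $\widetilde V-V(\pi)=(I)+(II)+(III)$, where
$$\begin{aligned}(I)&=\sum_t\mathbb E_N[w_tQ_t-w_{t-1}V_t],\\ (II)&=\mathbb E_N[V_1]-V(\pi)+\sum_t\mathbb E_N[w_t(R_t+V_{t+1}-Q_t)],\\ (III)&=\sum_t\mathbb E_N[w_t(1-O_t)\{\hat b_t(X_t)-R_t\}].\end{aligned}$$
Let $\mathcal F_t^-$ be generated by the full histories of this fold through $\widetilde S_t$, and let $\mathcal F_t$ add the actions at time $t$. The weights $w_t$ are $\mathcal F_t$-measurable. Put
$$W_t=\prod_{s\le t}\bar\kappa_s,\qquad W=W_T\le eK^2,\qquad \bar w_t=\mathbb E\,\mathbb E_Nw_t.$$
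By construction, $0\le w_{t,i}\le W_t$.

### C.2 Bound of (I)

The weights $w^\circ=w_{t-1}\rho_t$ are feasible in (4). Given $\mathcal F_t^-$, the corresponding summands in (4) are independent and centered. Since $(w^\circ)^2\le Ww^\circ$,
$$\mathbb EI_t\le\sqrt{W\bar w_{t-1}/N}.\tag{13}$$

For a second bound, write $\widehat Pf=\mathbb E_N[w^\circ f(S_t,A_t)]$ and $Pf=\mathbb E[\widehat Pf\mid\mathcal F_t^-]$. The weights $w_i^\circ(1+v_i)$ are feasible whenever $|v_i|\le1/T$. The minimax theorem for bi-affine functions, with $v$ in this compact box, gives
$$I_t\le\sup_{\|f\|\le1}\big\{(\widehat P-P)f-\widehat P|f|/T\big\}\le\sup_{\|f\|\le1}\big\{F(f)-Pf^2/T\big\},$$
where $F(f)=(\widehat P-P)(f-|f|/T)$. The last step uses $|f|\le1$.

For $\nu>0$, let
$$\Xi=\sup\{|F(f)|:Pf^2+W\nu\|f\|^2\le1\}.$$
Since $F$ is positively homogeneous, $F(f)\le\Xi(\sqrt{Pf^2}+\sqrt{W\nu})$ on the unit ball. Maximizing over $\sqrt{Pf^2}$ gives
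$$I_t\le\Xi\sqrt{W\nu}+T\Xi^2/4.$$
Apply Lemma E.2 conditionally on $\mathcal F_t^-$, with the 2-Lipschitz map $x\mapsto x-|x|/T$ acting on $w^\circ f$. For $\Lambda_P=P(\chi_t\otimes\chi_t)$ and independent random signs $\epsilon_i$,
$$\mathbb E[\Xi^2\mid\mathcal F_t^-]\le64\,\mathbb E\Big[\big\|(\Lambda_P+W\nu)^{-1/2}\mathbb E_N[\epsilon w^\circ\chi_t]\big\|^2\Bigm|\mathcal F_t^-\Big]\le\frac{64W}N\operatorname{tr}\Lambda_P(\Lambda_P+W\nu)^{-1}.$$
This trace is concave and increasing in $\Lambda_P$, and $\mathbb E\Lambda_P\preceq W\Lambda_t$. Hence $\mathbb E\Xi^2\le64C_0W\nu^{-1/(2\alpha_Q)}/N$. Taking $\nu=(T^2/N)^{2\alpha_Q/(2\alpha_Q+1)}$ gives $\mathbb E\Xi^2\le64C_0W\nu/T^2$, and therefore
$$\mathbb EI_t\le24C_0W\nu/T.\tag{14}$$

By (13) and (14), there is $C_3\ge1$ such that $\bar w_{t-1}\le2$ implies $\mathbb EI_t\le C_3K\Delta_Q/T$. If $\sqrt2C_3K\Delta_Q>1$, the theorem follows from clipping. Assume otherwise, which in particular forces $T\le\sqrt N$.

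Testing (4) against the constant function gives $|\bar w_t-\bar w_{t-1}|\le\sqrt2\,\mathbb EI_t$. Induction from $\bar w_0=1$ now shows that
$$\bar w_t\le2,\qquad|\bar w_t-\bar w_{t-1}|\le1/T\qquad(t\le T).\tag{15}$$
Consequently,
$$\mathbb E|(I)|\le BT\sum_t\mathbb EI_t\lesssim KT\Delta_Q.$$

### C.3 Bound of (II)

The terms of $(II)$ are martingale differences in $t$, and they are conditionally independent across trajectories. Using $w_t^2\le W_tw_t$,
$$N\,\mathbb E(II)^2\le T^2+\sum_tW_t\,\mathbb E\,\mathbb E_N\big[w_t\{(R_t+V_{t+1})^2-Q_t^2\}\big].$$
We have $(R_t+V_{t+1})^2\le V_{t+1}^2+2T$. By (15), the terms $2T$ contribute at most $4WT^2$.

Jensen's inequality and Assumption 2.2 give $V_t^2\le\bar\kappa_t\mathbb E[Q_t^2\mid\mathcal F_t^-]$. Shifting the index and using $W_t\ge W_{t-1}$,
$$\begin{aligned}\sum_tW_t\,\mathbb E\,\mathbb E_N[w_t(V_{t+1}^2-Q_t^2)]&\le\sum_tW_{t-1}\,\mathbb E\,\mathbb E_N[(\bar\kappa_tw_{t-1}-w_t)Q_t^2]\\&\le T^2\sum_t\big\{(W_t-W_{t-1})\bar w_{t-1}+W_{t-1}(\bar w_{t-1}-\bar w_t)\big\}\\&\le3WT^2.\end{aligned}$$
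The second inequality uses the constraint $w_t\le\bar\kappa_tw_{t-1}$, and the third uses (15). Thus $\mathbb E|(II)|\lesssim KT/\sqrt N$.

### C.4 Bound of (III)

Define
$$\varsigma_t=\mathbb E_N\big[w_t(1-O_t)\{\phi_t(X_t)-\mathbb E[\phi_t(X_t)\mid Z_t]\}\big].$$
Given $\mathcal F_t$ and all $(R_{t,i},O_{t,i})$, its summands are independent and centered by Assumption 2.1. Hence $\mathbb E\|\varsigma_t\|^2\le2W/N$. The $t$-th term of $(III)$ equals $\langle\varsigma_t,b_t^*\rangle+\mathsf m_t(\hat b_t-b_t^*)$, where
$$\mathsf m_t(f)=\mathbb E_N[w_t(1-O_t)\mathcal T_tf(Z_t)]+\langle\varsigma_t,f\rangle.$$
Since $\mathbb E[\psi_t\otimes\psi_t]\succeq\Gamma_t$, (11) and Lemma E.1 give
$$\mathbb E_N[\psi_t\otimes\psi_t]\preceq2(\mathbb E[\psi_t\otimes\psi_t]+\delta^2)$$
with probability at least $1-0.001/N$. On this event, the Cauchy–Schwarz inequality yields
$$|\mathsf m_t(f)|\le\big\{C(\mathbb E_Nw_t^2)^{1/2}+\|\varsigma_t\|/\delta\big\}\big(\|\mathcal T_tf\|_2^2+\delta^2\|f\|^2_{\mathcal B^{(t)}}\big)^{1/2}.$$
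Both this event and $\mathsf m_t$ are independent of $(\mathcal D_0,\mathcal D_1)$.

Let $\mathcal E$ be the intersection over $t$ of these events and those of Theorem 5.4. Since $T\le N$, we have $P(\mathcal E)\ge0.997$. Apply Theorem 5.4 conditionally on the full data of $\mathcal D_2$. Using $\mathbb E\,\mathbb E_Nw_t^2\le2W$ and $\delta\ge N^{-1/2}$, we obtain
$$\mathbb E[|(III)|\mathbf 1_{\mathcal E}]\lesssim KT\delta.$$

### C.5 Policy value error bound

The three bounds and Markov's inequality give $|\widetilde V-V(\pi)|\le CKT(\delta+\Delta_Q)$ with probability at least $3/4$. By Hoeffding's inequality, the median of $n_g$ independent copies violates this bound with probability at most $e^{-n_g/8}\le\zeta$. Since $\delta\asymp r_j(N)$, the theorem follows. ∎

## D. Proof of Theorem 5.6

### D.1 Construction

There is one action. States are $(u,v,y_1,y_2)\in([0,1]\setminus\mathbb Q)\times[-1,1]^3$. Rewards take the four values $R=(2E_1+E_2)/8$, with $E_1,E_2\in\{\pm1\}$. Thus $R$ determines $(E_1,E_2)$ and $F=E_1E_2$. We fix three spaces and scale their kernels to be at most one:

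- $\mathcal B$ consists of linear functions of the last two coordinates of the next state;
- $\mathcal Q$ consists of affine functions of $v$;
- $\mathcal G$ has kernel proportional to $\mathbf 1\{r=r'\}\sum_{l\in\mathbb Z}(1+l^2)^{-\alpha}\cos(2\pi l(u-u'))$.

Let $\varphi\in C^\infty(\mathbb R)$ take values in $(0,1]$ on $(0,1)$ and vanish elsewhere. Put $c_\varphi=\int\varphi^2$. For an integer $d\ge1$ and signs $\omega_1,\dots,\omega_d$, let
$$\omega(u)=\sum_{j=1}^d\omega_j\varphi(du-j+1).$$
The function $\omega^2$ does not depend on the signs, is positive at every irrational point of $[0,1]$, and has integral $c_\varphi$. The periodic Sobolev norm satisfies $\|\omega\|_{H^\alpha}\lesssim d^\alpha$. For integer orders this follows by differentiation, and for other orders by Hölder's inequality on the Fourier coefficients.

The initial state is $(U,\omega(U)^2,0,0)$. The variable $U$ is uniform, except in D.2, where its density lies in $[3/4,5/4]$. All stages share $d$. Each has its own signs and parameters satisfying
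$$0<|a_1|\le\tfrac1{40},\qquad0<\theta\le1,\qquad|a_2|\le\theta|a_1|\le\delta:=\tfrac1{40}d^{-\alpha},\qquad|\gamma|\le\tfrac14.\tag{16}$$
Given $U$, the stages are independent. Writing $\omega=\omega(U)$, each is generated as follows.

1. Draw $O\sim\mathrm{Bernoulli}(1/2)$.
2. If $O=1$, draw $(E_1,E_2)$ uniformly. If $O=0$, use the following density with respect to the uniform law:
$$q=1+\gamma\omega F+\tfrac83a_2\gamma\omega^2(2E_1-E_2)+\tfrac83a_2\omega(2E_2-E_1).$$
By (16), $q\in[1/2,3/2]$.
3. Draw independent signs $Y_1,Y_2$ with means $a_1\omega F$ and $R-a_2\omega F$. The next state is $(U,\omega^2,\theta Y_1,Y_2)$.

Under $q$, the means of $F$, $R$ and $FR=(E_1+2E_2)/8$ are $\gamma\omega$, $a_2\gamma\omega^2$ and $a_2\omega$. Therefore
$$\mathbb E[(Y_1,Y_2,Y_1Y_2)\mid U,O=0]=(a_1\gamma\omega^2,0,0),\qquad \mathbb E[R\mid U]=\tfrac12a_2\gamma\omega^2.\tag{17}$$
So the law of $(Y_1,Y_2)$ given $U$ and $O=0$ is free of the signs, and depends on $(a_1,a_2,\gamma)$ only through $a_1\gamma$.

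We check the assumptions with constants that are uniform over (16).

*Dynamics and positivity.* Assumptions 2.1 and 2.2 hold with $K=1$. Also, $P(O=1\mid Z)=1/(1+q)\in[2/5,2/3]$.

*Realizability.* The function $b^*=Y_2+\frac{a_2}{\theta a_1}(\theta Y_1)$ is a bridge with bounded coefficients. By (17), $Q_t^\pi$ is a multiple of $v$ with coefficient at most $T$ in absolute value. The functions $\mathcal T(\theta Y_1)=\theta a_1\omega F$ and $\mathcal TY_2=R-a_2\omega F$ have bounded $\mathcal G$-norms by (16).

*Capacity.* For uniform $U$, the operator $\Gamma$ is diagonal in the Fourier basis for each reward value. Hence
$$\|(\Gamma+\mu)^{-1/2}\psi\|^2\lesssim\sum_l\{1+\mu(1+l^2)^\alpha\}^{-1}\lesssim\mu^{-1/(2\alpha)}.$$
This also bounds the trace. A density in $[3/4,5/4]$ changes only the constants. The space $\mathcal Q$ has dimension two, so any $\alpha_Q$ is allowed.

*Ill-posedness and (P).* For $f=c_1Y_1+c_2Y_2$, we have $f^2\le2(c_1^2+c_2^2)$ and $\operatorname{Var}(f\mid Z)\ge0.84(c_1^2+c_2^2)$. This gives (P). Restricting to $O=1$, where $R$ and $F$ are orthogonal, gives
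$$\|\mathcal Tf\|_2^2\gtrsim c_2^2+(a_1c_1-a_2c_2)^2\gtrsim a_1^2(c_1^2+c_2^2).$$
The ill-posedness of the stage is thus at most $C_4/|a_1|$. Set $\tau_0=40C_4$.

*Completeness and relevance.* The conditional means of $1,Y_1,Y_2,Y_1Y_2$ given $Z$ are
$$1,\qquad a_1\omega F,\qquad R-a_2\omega F,\qquad a_1\omega FR-a_1a_2\omega^2.$$
They are linearly independent functions of $R$, because $a_1\omega\ne0$ and $\{1,F,R,FR\}$ is a basis. The $4\times4$ matrix of conditional probabilities of the next state given the reward is therefore invertible at every state.

We use the following reduction. If two mixtures of models have values separated by $g$ and data laws at total variation distance below $1/2$, then $\mathfrak R\ge g/2$. Otherwise an estimator would yield a test whose two error probabilities sum to at most $1/2$.

### D.2 Proof of part 1

Take $d=1$ and, at every stage, $\omega_1=\theta=1$, $a_1=a_2=1/40$ and $\gamma=1/4$. Then $\tau_{\max}\le\tau_0$ and $V(\pi)=T\,\mathbb E\varphi(U)^2/320$. Compare the densities $1$ and $1+(\varphi^2-c_\varphi)/(4\sqrt n)$ for $U$. The values differ by a fixed positive multiple of $T/\sqrt n$, and the Kullback–Leibler divergence between the samples is at most $1/16$. Pinsker's inequality completes the proof.

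### D.3 Proof of part 2

Set
$$\tau'=\min\{\tau/\tau_0,\,n^{2\alpha/(4\alpha+1)}\},\qquad d=\lceil(n/\tau')^{2/(2\alpha+1)}\rceil,\qquad a_1=\frac1{40\tau'}.$$
Then $d\le n$ and $\delta\le a_1$. Take $\theta=\delta/a_1$ and $\gamma=1/4$. At the first stage, draw independent uniform signs and compare $a_2=0$ with $a_2=\delta$. At later stages, use $a_2=0$ and fixed signs; given the $U_i$, these stages carry no information. All these models have $\tau_{\max}\le\tau$. By (17), the values differ by
$$c_\varphi\delta/8\gtrsim(\tau'/n)^{2\alpha/(2\alpha+1)}.$$

Condition on the first-stage variables $\mathcal X=(U_i,O_i,O_iR_i,Y_{1,i})_{i\le n}$. By (17), the joint law of $\mathcal X$ and the signs is the same under both hypotheses. Given $\mathcal X$, the signs are independent; call their means $\hat\omega_j$. When $O_i=0$, the variable $Y_{2,i}$ is conditionally uniform under both hypotheses.

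Let $n_j$ count the $U_i$ in $((j-1)/d,j/d)$. For independent posterior draws $\omega,\omega'$, the conditional chi-square divergence from the hypothesis $a_2=0$ satisfies
$$1+\chi^2=\mathbb E_{\omega,\omega'}\prod_{i:O_i=1}\Big(1+\frac{\delta^2\omega(U_i)\omega'(U_i)}{1-R_i^2}\Big)\le\prod_j\mathbb Ee^{s_j\omega_j\omega_j'}\le\exp\sum_j\big(s_j\hat\omega_j^2+s_j^2/2\big).$$
Here $s_j$ is the sum of $\delta^2\omega(U_i)^2/(1-R_i^2)$ over the observed units in cell $j$, so $0\le s_j\le2\delta^2n_j$. The last step is Hoeffding's lemma.

Given $(U_i,O_i,O_iR_i)_i$, the mutual information between $\omega_j$ and the $Y_{1,i}$ is at most $n_ja_1^2$. Indeed, only the observed units in cell $j$ depend on $\omega_j$, and each has divergence at most $a_1^2$ from a uniform sign. By Pinsker's inequality, the conditional mean of $\hat\omega_j^2$ is at most $2n_ja_1^2$.

The chain rule, the inequality $\mathrm{KL}\le\log(1+\chi^2)$, and $\sum_j\mathbb En_j^2\le n+n^2/d\le2n^2/d$ now give
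$$\mathrm{KL}\le(4\delta^2a_1^2+2\delta^4)\sum_j\mathbb En_j^2\le\frac{12n^2\delta^2a_1^2}d\le12\cdot40^{-4}.$$
This proves part 2.

### D.4 Proof of part 3

Take $d=\lceil n^{2/(4\alpha+1)}\rceil$, so that $d\le n$ and $n^2\delta^4\le40^{-4}d$. Let $k$ be the smallest odd integer with $2^k\ge16T$. Let $\nu_+$ and $\nu_-$ put mass $2^{1-k}\binom kj$ on the even and on the odd $j\in\{0,\dots,k\}$, respectively. Their moments of order below $k$ agree.

Under each prior, draw $j$ and uniform signs independently at every stage, and set
$$\theta=1,\qquad a_1=\frac{(2j-k)\delta}k,\qquad a_2=\frac\delta k,\qquad\gamma=\frac1{4(2j-k)}.$$
These parameters satisfy (16), and $a_1\gamma$ is constant.

*The data laws are close.* For one observation at one stage, define a reference law as follows. It agrees with the models in the distribution of $(U,O,OR)$ and on $\{O=0\}$. On $\{O=1\}$, the variables $Y_1,Y_2$ are independent with means $0$ and $R$. The likelihood ratio of a model is then $1$ on $\{O=0\}$, and on $\{O=1\}$ it equals
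$$(1+a_1\omega FY_1)\Big(1-\frac{a_2\omega FY_2}{1+RY_2}\Big).$$
Given $(U,R,O=1)$, the product of two such ratios has reference mean
$$(1+a_1a_1'\omega\omega')\Big(1+\frac{a_2^2\omega\omega'}{1-R^2}\Big).$$
Hence the inner product of two $n$-sample likelihood ratios, averaged over the signs, is $\Phi(a_1a_1')$ for the polynomial
$$\Phi(x)=\mathbb E\big\{1+(c_1x+c_2a_2^2)\varrho+c_3xa_2^2\big\}^n.$$
Here $\varrho$ is the mean of $d$ independent uniform signs, and $c_1,c_2,c_3\in(0,1)$ are fixed. For complex $|x|\le4\delta^2$,
$$|\Phi(x)|\le\mathbb Ee^{5n\delta^2|\varrho|+4n\delta^4}\le2\exp\Big(\frac{25n^2\delta^4}{2d}+4n\delta^4\Big)\le3.$$
Cauchy's estimate bounds the $l$-th coefficient of $\Phi$ by $3(4\delta^2)^{-l}$. The $l$-th moments of $a_1$ under the two priors agree for $l<k$ and differ by at most $2\delta^l$ otherwise. The squared $L_2$ distance between the two mixed likelihood ratios is therefore at most
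$$\sum_{l\ge k}12\cdot4^{-l}=16\cdot4^{-k}.$$
So the total variation distance for one stage, jointly with the $U_i$, is at most $2^{1-k}$. Under each prior the stages are independent given the $U_i$. The distance for the whole sample is thus at most $T2^{1-k}\le1/8$.

*The values are separated.* By (17),
$$V(\pi)=\frac{c_\varphi\delta}{8k}\sum_{t=1}^T\frac1{2j_t-k}.$$
Apply the identity $\sum_j(-1)^j\binom kj(x+j)^{-1}=k!/\prod_{j=0}^k(x+j)$ at $x=-k/2$. It shows that the means of $1/(2j-k)$ under $\nu_+$ and $\nu_-$ differ by
$$\frac{2\,k!}{(k!!)^2}=2\prod_{i=1}^{(k-1)/2}\frac{2i}{2i+1}\ge\frac2{\sqrt k}.$$
By Chebyshev's inequality, $\sum_t1/(2j_t-k)$ is within $T/(2\sqrt k)$ of its mean except with probability $4k/T$. This probability is at most $1/16$ once $T$ exceeds an absolute constant $T_0$. Outside these exceptional events, the values under the two priors are separated by $g=c_\varphi\delta T/(8k^{3/2})$.

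If $\mathfrak R<g/2$, we would obtain a test whose error probabilities sum to at most $2(1/4+1/16)<7/8$. This contradicts the total variation bound and proves part 3 for $T>T_0$. For $T\le T_0$, part 3 follows from part 2. ∎

## E. Auxiliary lemmas

**Lemma E.1 (Covariance concentration).** Let $Y_1,\dots,Y_N$ be i.i.d. bounded elements of a separable Hilbert space. Put $A=\mathbb E[Y\otimes Y]$ and $\widehat A=\mathbb E_N[Y\otimes Y]$. Suppose that
$$\|(A+\mu)^{-1/2}Y\|^2\le M:=\frac N{100\log(eN)}\quad\text{a.s.}$$
Then, with probability at least $1-0.001/N$, we have $\frac12(A+\mu')\preceq\widehat A+\mu'\preceq2(A+\mu')$ for all $\mu'\ge\mu$.

*Proof.* Theorem 7.7.1 of Tropp (2015) concerns independent centered Hermitian matrices $X_i$ with $\lambda_{\max}(X_i)\le M$ and $\sum_i\mathbb EX_i^2\preceq V$. It states that, for $s\ge\|V\|^{1/2}+M/3$,
$$P\Big(\lambda_{\max}\big(\textstyle\sum_iX_i\big)\ge s\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+Ms/3}\Big).$$
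Let $y_i$ be a fixed finite-dimensional orthogonal projection of $(A+\mu)^{-1/2}Y_i$. Put $C_y=\mathbb E[y\otimes y]\preceq I$, and let $a$ be a top unit eigenvector of $C_y$. Apply the theorem to $X_i=\pm(y_i\otimes y_i-C_y)$ with $s=N/2$ and
$$V=NM\{C_y+(1-\|C_y\|)\,a\otimes a\}.$$
Here $\|V\|=NM$ and $\operatorname{tr}V/\|V\|\le M+1$. Hence
$$P\big(\|\mathbb E_N[y\otimes y]-C_y\|>\tfrac12\big)\le8(M+1)e^{-N/(10M)}\le16N(eN)^{-10}\le0.001/N.$$
Let the projections increase to the identity. With the stated probability, $\pm(\widehat A-A)\preceq\frac12(A+\mu)$, which implies the claim. ∎

**Lemma E.2 (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** Let $\{U_i(f)\}_f$, $i\le N$, be independent bounded separable processes, and let $\epsilon_i$ be independent uniform signs. If $\Upsilon$ is $l$-Lipschitz and $\Upsilon(0)=0$, then
$$\mathbb E\sup_f\Big|\sum_i\{\Upsilon(U_i(f))-\mathbb E\Upsilon(U_i(f))\}\Big|^2\le16\,l^2\,\mathbb E\sup_f\Big|\sum_i\epsilon_iU_i(f)\Big|^2.$$
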